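\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\begin{document}

\title{A short proof of the optimal growth rate of cost in active sequential hypothesis testing with switching costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vaidhiyan, Arun and Sundaresan studied active sequential testing of finitely many simple hypotheses, with finitely many actions and a finite cost for switching actions. They showed that their Sluggish Procedure A approaches the optimal growth rate of total cost as first the error tolerance and then the switching rate go to zero. Their proof controls the time at which the most likely hypothesis settles on the true one, and then applies a concentration inequality for Markov chains. Is either step needed? We give a short proof that uses neither. One supermartingale for each alternative bounds the number of times that any hypothesis, true or false, is the most likely one before the test stops. The sum of these counts is the delay. Of the observations we require only that the relative entropies be finite and that each pair of hypotheses be distinguished by some action. Under these two conditions the proof also shows that Chernoff's Procedure A has asymptotically optimal delay without forced exploration, as Vaidhiyan, Arun and Sundaresan conjectured.
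\end{abstract}

\section{Introduction}

We ask the reader to picture six images, five alike and one odd, and an observer who sees one image at a time, through noise. The observer always looks at the image that currently seems most likely to be odd. Suppose that the third image is odd, but the observer suspects the fifth. A look at the fifth is of no help in choosing between the third and the fourth. It does, however, tend to produce evidence against the fifth. This suggests a principle:
\begin{quotation}
$(P)$ A false hypothesis cannot lead often, because whenever it leads, it calls for an experiment that tends to refute it.
\end{quotation}

Vaidhiyan, Arun and Sundaresan \cite{VAS} (see also \cite{VS}) modelled such searches as active sequential hypothesis testing (ASHT), with a cost for each change of action. Their main theorem \cite[Th.~6]{VAS} holds under a second moment condition and a positivity condition, both recalled in Section~\ref{sec:asht}. It says that, for error tolerances of order $1/L$, the least expected total cost under hypothesis $H_i$ grows as $(\log L)/D_i$, where $D_i$ is Chernoff's max-min relative entropy. It also says that their {\it Sluggish Procedure A} approaches this rate as its switching parameter goes to zero. In this paper we obtain the theorem from a quantitative form of $(P)$.

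\vspace*{.1in}
\paragraph*{Prior work}
Chernoff \cite{Chernoff} introduced {\it Procedure A} and analysed it when every action distinguishes every pair of hypotheses. His analysis has two stages. The first bounds the tail of the time after which the leading hypothesis is always the true one. The second shows that the log-likelihood ratios grow at the right rates from then on. The finite-sample analysis of Mukherjee et al.\ \cite{MTN} has the same two stages. So does the proof in \cite{VAS}, which must also deal with dependence between successive actions. After a chain of lemmas on the settling time, it splits each log-likelihood ratio into three terms, passes to an auxiliary measure following Nitinawarat and Veeravalli \cite{NV}, and invokes Lezaud's concentration inequality for Markov chains \cite{Lezaud}.

For problems in which each pair of hypotheses is distinguished only by some action, Nitinawarat et al.\ \cite{NAV} added occasional uniform sampling to {\it Procedure A}, and Naghshvar and Javidi \cite{NJ} added an exploration phase. Cohen and Zhao \cite{CZ} showed that no modification is needed in an anomaly detection problem. It was conjectured in \cite[Sec.~II-C]{VAS} that none is needed in general. We know of no earlier proof of this conjecture.

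Our tools are classical. Exponential martingales at stopping times go back to Wald \cite{Wald}, and their use with Ville's inequality \cite{Ville} is surveyed in \cite{HRMS}. A version for powers of likelihood ratios under adaptive actions is stated in \cite{Bal}, and moment generating functions of log-likelihood ratios are used for fixed-horizon active testing in \cite{KNM}. Multiplying an exponential process by a function of the current state is a standard device for Markov additive processes \cite[Ch.~XI]{Asmussen}. Principle $(P)$ has precedents too. The information that a false leader's own actions give against it enters the constants of \cite[Prop.~2]{NJ}, and a related self-correction property governs greedy bandit algorithms \cite{SXZ}. Our converse is the known change of measure argument of \cite{KCG,GK}, used with switching costs in \cite{PBGS}. We include it for completeness.

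\vspace*{.1in}
\paragraph*{Our contribution}
What is new is the proof of achievability.
\begin{itemize}
\item We count how often each hypothesis leads, and never ask when it leads for the last time. A single inequality, (\ref{eqn:key}), bounds all these counts and replaces both stages of the earlier proof. The dependence between actions is absorbed by an explicit weight. Apart from elementary facts on integration, we use only Ville's inequality.
\item The proof needs less of the observations: finite relative entropies, and a distinguishing action for each pair of hypotheses. It therefore gives the full theorem of \cite{VAS} and also settles the conjecture made there.
\item Under the same assumptions we find the exact growth rate of the cost for each fixed switching parameter. This shows that the inner limit in the statement of \cite[Th.~6]{VAS} exists.
\end{itemize}

\vspace*{.1in}
\paragraph*{Organisation}
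Section~\ref{sec:asht} gives the model and the results. Section~\ref{sec:visual} revisits the opening example, and Section~\ref{sec:discussion} explains where the savings come from. Appendix~\ref{app:main} contains the proof of achievability, and Appendix~\ref{app:exact} computes the exact growth rate.

\section{The ASHT Problem}
\label{sec:asht}

We keep to the notation of \cite{VAS} as far as possible. No result of that paper is used in the proofs.

\subsection{The Model}

\subsubsection{Description}
There are $M\ge 2$ hypotheses $H_1,\ldots,H_M$ and a finite set $\mathcal{A}$ of actions. At time $n\ge1$ the controller takes an action $A_n$ and observes $X_n$. Under $H_i$, given the past and $A_n=a$, the observation has density $q_i^a$ with respect to a measure $\mu$. A policy $\pi$ uses the past, and possibly auxiliary randomisation, to choose the actions, the number $\tau=\tau(\pi)$ of observations\footnote{Counting the final ``stop'' as a further step changes the costs by a bounded amount and affects none of the limits.}, and a decision $\delta\in\{1,\ldots,M\}$. If $\tau=\infty$, no decision is made, and this counts as an error. We write $P_i$ and $E_i$ for probability and expectation under $H_i$. For $\alpha\in(0,1)^M$, put $\Vert\alpha\Vert=\max_i\alpha_i$ and
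\[
\Pi(\alpha)=\{\pi: P_i(\delta\ne i)\le\alpha_i \text{ for all } i\}.
\]

Let $\mathcal{F}_n$ be the $\sigma$-field of the history up to time $n$. It includes any randomisation used at time $n$ to break ties or to stop and decide, but not that used to choose $A_{n+1}$. Define
\[
Z_i(n)=\sum_{l=1}^n\log q_i^{A_l}(X_l),\qquad Z_{ij}(n)=Z_i(n)-Z_j(n).
\]
With $D(\cdot\Vert\cdot)$ denoting relative entropy and $\mathcal{P}(\mathcal{A})$ the distributions on $\mathcal{A}$, let
\begin{equation}
\label{eqn:Di}
D_i=\max_{\lambda\in\mathcal{P}(\mathcal{A})}\ \min_{j\ne i}\ \sum_{a}\lambda(a)D(q_i^a\Vert q_j^a),
\end{equation}
and fix any maximiser $\lambda_i$. The actions that distinguish $H_i$ from $H_j$ form the set $\mathcal{A}_{ij}=\{a:D(q_i^a\Vert q_j^a)>0\}=\mathcal{A}_{ji}$.

\subsubsection{Assumptions}
We ask two things of the observations.
\begin{itemize}
\item[(I$'$)] $D(q_i^a\Vert q_j^a)<\infty$ for all $i,j,a$.
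\item[(IIa)] $\mathcal{A}_{ij}\ne\varnothing$ for all $i\ne j$.
\end{itemize}
These follow, respectively, from the two assumptions under which the theorem is proved in \cite{VAS}:
\begin{itemize}
\item[(I)] $\log(q_i^a/q_j^a)$ has a finite second moment under $q_i^a$, for all $i,j,a$.
\item[(IIb)] $\lambda_k(\mathcal{A}_{ij})>0$ for all $k$ and all $i\ne j$.
\end{itemize}

Under (I$'$), the laws $q_1^a,\ldots,q_M^a$ are mutually absolutely continuous, and $\log(q_i^a/q_j^a)$ is integrable under $q_i^a$. The policy does not depend on the hypothesis, so $dP_j/dP_i=e^{-Z_{ij}(n)}$ on $\mathcal{F}_n$. Summing over the events $\{\tau=n,\delta=k\}$ gives
\begin{equation}
\label{eqn:change}
P_j(\delta=k)=E_i\left[e^{-Z_{ij}(\tau)}1_{\{\delta=k\}}\right].
\end{equation}
Under (IIa), taking $\lambda$ uniform in (\ref{eqn:Di}) shows that every $D_i$ is positive. Since $D_i>0$ and $D_j>0$, we must have
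\begin{equation}
\label{eqn:self}
\lambda_i(\mathcal{A}_{ij})>0\quad\text{and}\quad\lambda_j(\mathcal{A}_{ij})>0\qquad\text{for all } i\ne j.
\end{equation}

\subsubsection{Costs}
Following action $a$ by action $a'$ costs $g(a,a')$. As in \cite{VAS}, we assume:
\begin{itemize}
\item[(III)] $0\le g(a,a')\le g_{\max}<\infty$ and $g(a,a)=0$, for all $a,a'$.
\end{itemize}
The total cost of a policy is
\[
C(\pi)=\tau+\sum_{n=1}^{\tau-1}g(A_n,A_{n+1}).
\]

\subsection{Results}

\subsubsection{The converse - A change of measure}
Because $C(\pi)\ge\tau(\pi)$, a lower bound on the delay is enough.

\begin{proposition}
\label{prop:converse}
Assume (I$'$) and (IIa). For every $\pi\in\Pi(\alpha)$ and every $i$,
\[
D_i\,E_i[\tau(\pi)]\ \ge\ (1-\Vert\alpha\Vert)\log\frac{1}{\Vert\alpha\Vert}-\log 2.
\]
\end{proposition}

\begin{IEEEproof}
We may suppose that $E_i[\tau]<\infty$. Since $\{n\le\tau\}\in\mathcal{F}_{n-1}$ and the increments of $Z_{ij}$ are integrable, conditioning term by term gives Wald's equation
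\[
E_i[Z_{ij}(\tau)]=\sum_a E_i\Big[\sum_{n=1}^{\tau}1_{\{A_n=a\}}\Big]D(q_i^a\Vert q_j^a).
\]
The weights on the right add up to $E_i[\tau]$. By (\ref{eqn:Di}), some $j\ne i$ therefore has $E_i[Z_{ij}(\tau)]\le D_iE_i[\tau]$. For this $j$, put
\[
V=1_{\{\delta=i\}}\log(1/\Vert\alpha\Vert)-Z_{ij}(\tau).
\]
By (\ref{eqn:change}), $E_i[e^V]\le P_j(\delta=i)/\Vert\alpha\Vert+1\le 2$. Jensen's inequality gives $E_i[V]\le\log2$, and the claim follows because $P_i(\delta=i)\ge1-\Vert\alpha\Vert$.
\end{IEEEproof}

\vspace*{.1in}
\subsubsection{Achievability - Sluggish Procedure A}
The policy of \cite{VAS} is the following.

\begin{quote}
{\it Policy} $\pi_{SA}(L,\eta)$, for $L>1$ and $0<\eta\le1$.\\
Put $b=\log((M-1)L)$. Choose $A_1$ in any way. At each time $n\ge1$:
\begin{itemize}
\item Call $\theta(n)=\arg\max_k Z_k(n)$ the {\it leader}, with ties broken uniformly at random.
\item If $Z_{\theta(n),j}(n)\ge b$ for every $j\ne\theta(n)$, stop and decide $\delta=\theta(n)$.
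\item Otherwise, using fresh randomisation, keep $A_{n+1}=A_n$ with probability $1-\eta$, and draw $A_{n+1}$ from $\lambda_{\theta(n)}$ with probability $\eta$.
\end{itemize}
\end{quote}
Chernoff's {\it Procedure A} is $\pi_{PA}(L)=\pi_{SA}(L,1)$. The next two results describe the reliability and the delay of these policies.

\begin{proposition}
\label{prop:error}
Assume (I$'$) and (IIa). Under $\pi_{SA}(L,\eta)$, we have $P_i(\delta\ne i)\le1/L$ for every $i$.
\end{proposition}

\begin{thm}
\label{thm:delay}
Assume (I$'$) and (IIa). For every $i$ and every $\eta\in(0,1]$,
\[
\limsup_{L\to\infty}\frac{E_i[\tau(\pi_{SA}(L,\eta))]}{\log L}\le\frac1{D_i}.
\]
\end{thm}

Both are proved in Appendix~\ref{app:main}. Together with Proposition~\ref{prop:converse} for $\alpha=(1/L,\ldots,1/L)$, they give
\begin{equation}
\label{eqn:delaylimit}
\lim_{L\to\infty}\frac{E_i[\tau(\pi_{SA}(L,\eta))]}{\log L}=\frac1{D_i}.
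\end{equation}
We next add the switching costs.

\begin{proposition}
\label{prop:cost}
Assume (I$'$), (IIa) and (III). For every $i$ and every $\eta\in(0,1]$,
\begin{equation}
\label{eqn:crude}
\limsup_{L\to\infty}\frac{E_i[C(\pi_{SA}(L,\eta))]}{\log L}\le\frac{1+\eta g_{\max}}{D_i}.
\end{equation}
Moreover, the limit exists and equals $(1+\eta\bar g_i)/D_i$, where $\bar g_i=\sum_{a,a'}\lambda_i(a)\lambda_i(a')g(a,a')$.
\end{proposition}

\begin{IEEEproof}
On the event $\{n<\tau\}\in\mathcal{F}_n$, Assumption (III) gives $E_i[g(A_n,A_{n+1})\mid\mathcal{F}_n]\le\eta g_{\max}$. Summing over $n$ yields $E_i[C]\le(1+\eta g_{\max})E_i[\tau]$, as in \cite{VAS}. Now (\ref{eqn:crude}) follows from Theorem~\ref{thm:delay}. The last assertion is proved in Appendix~\ref{app:exact}.
\end{IEEEproof}

\vspace*{.1in}
\subsubsection{Asymptotic optimality}
The following is \cite[Th.~6]{VAS}, with (I) and (IIb) relaxed to (I$'$) and (IIa).

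\begin{thm}
\label{thm:main}
Assume (I$'$), (IIa) and (III). Let $\alpha^{(n)}\in(0,1)^M$ be tolerance vectors such that $\Vert\alpha^{(n)}\Vert\to0$ and the ratios $\Vert\alpha^{(n)}\Vert/\min_k\alpha_k^{(n)}$ are bounded. Put $L_n=1/\min_k\alpha_k^{(n)}$. Then $\pi_{SA}(L_n,\eta)\in\Pi(\alpha^{(n)})$ for all $n$ and all $\eta\in(0,1]$, and for every $i$,
\[
\lim_{n\to\infty}\ \inf_{\pi\in\Pi(\alpha^{(n)})}\frac{E_i[C(\pi)]}{\log L_n}
=\lim_{\eta\downarrow0}\ \lim_{n\to\infty}\frac{E_i[C(\pi_{SA}(L_n,\eta))]}{\log L_n}
=\frac1{D_i}.
\]
\end{thm}

\begin{IEEEproof}
Membership in $\Pi(\alpha^{(n)})$ follows from Proposition~\ref{prop:error}. Let $J_n$ denote the infimum in the display. The bound on the ratios implies $\log(1/\Vert\alpha^{(n)}\Vert)/\log L_n\to1$. Propositions~\ref{prop:converse} and~\ref{prop:cost} thus give, for every $\eta\in(0,1]$,
\[
\frac1{D_i}\le\liminf_{n\to\infty}J_n\le\limsup_{n\to\infty}J_n
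\le\lim_{n\to\infty}\frac{E_i[C(\pi_{SA}(L_n,\eta))]}{\log L_n}\le\frac{1+\eta g_{\max}}{D_i}.
\]
Let $\eta\downarrow0$.
\end{IEEEproof}

\subsection{The Conjecture on Assumption (IIb)}

Nothing above excludes $\eta=1$. We therefore obtain the statement conjectured in \cite[Sec.~II-C]{VAS}.

\begin{corollary}
\label{cor:conjecture}
Assume (I$'$) and (IIa), and let $\alpha^{(n)}$ and $L_n$ be as in Theorem~\ref{thm:main}. Then $\pi_{PA}(L_n)\in\Pi(\alpha^{(n)})$, and for every $i$,
\[
\lim_{n\to\infty}\frac{E_i[\tau(\pi_{PA}(L_n))]}{\log L_n}
=\lim_{n\to\infty}\ \inf_{\pi\in\Pi(\alpha^{(n)})}\frac{E_i[\tau(\pi)]}{\log L_n}=\frac1{D_i}.
\]
\end{corollary}

\begin{IEEEproof}
Use (\ref{eqn:delaylimit}) with $\eta=1$, and Theorem~\ref{thm:main} with $g\equiv0$.
\end{IEEEproof}

Assumption (IIa) cannot be dropped. If $\mathcal{A}_{ij}$ is empty for some $i\ne j$, then $P_i=P_j$ under every policy, and $\Pi(\alpha)$ is empty whenever $\alpha_i+\alpha_j<1$.

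\section{Back to the Oddball Search}
\label{sec:visual}

The opening example is Case~1 of \cite[Sec.~III]{VAS}. There are $M\ge3$ locations, $H_i$ places the oddball at location $i$, and action $a$ inspects location $a$. The observation has density $f$ at the oddball and $f'$ elsewhere. Suppose that $D(f\Vert f')$ and $D(f'\Vert f)$ are positive and finite. Then $\mathcal{A}_{ij}=\{i,j\}$, and (I$'$) and (IIa) hold.

Suppose also that $D(f\Vert f')>D(f'\Vert f)/(M-1)$. As computed in \cite{VAS}, the minimum in (\ref{eqn:Di}) is at most
\[
\lambda(i)D(f\Vert f')+\frac{1-\lambda(i)}{M-1}D(f'\Vert f),
\]
with equality when $\lambda(i)=1$. So $\lambda_i$ is the point mass at $i$, $D_i=D(f\Vert f')$, and {\it Procedure A} is the rule of our observer. Here (IIb) fails, since $\lambda_k(\mathcal{A}_{ij})=0$ for distinct $i,j,k$, but Theorem~\ref{thm:main} still applies. In addition, $\bar g_i=0$ under (III). By Proposition~\ref{prop:cost}, the policy attains the optimal growth rate of total cost in this example for every $\eta\in(0,1]$.

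\section{Discussion}
\label{sec:discussion}

The proof in \cite{VAS} shows that, at every step, the true hypothesis tends to gain on every alternative. That is why it needs (IIb). Our proof asks only for a gain on the current leader when the leader is false, and for a gain on all alternatives when the leader is true. Both come from (\ref{eqn:self}).

The exponent $s$ in the supermartingale serves two purposes. Any $s\in(0,1)$ bounds the number of times that a false hypothesis leads. Letting $s\downarrow0$ in the same inequality produces the constant $D_i$. No separate law of large numbers or concentration inequality is needed. Nor is there an overshoot to estimate, because we apply the inequality only at times before $\tau$.

The results are first order in $\log L$, with $\eta$ held fixed as $L\to\infty$. They concern finitely many simple hypotheses. The case in which the observer must also learn the images, raised in \cite{VAS}, is not covered.

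\appendices

\section{Counting leaders under $\pi_{SA}(L,\eta)$}
\label{app:main}

Assume (I$'$) and (IIa). Fix the true hypothesis $H_i$, the parameter $\eta\in(0,1]$, and $s\in(0,1)$. We let the sampling rule run on beyond $\tau$, so that $A_n$, $Z_{ij}(n)$ and $\theta(n)$ are defined for all $n\ge1$. For $j\ne i$ and any $k$, define
\[
\rho_j(a)=\int (q_j^a)^s(q_i^a)^{1-s}\,d\mu,\qquad
h_j(a)=\frac{\eta}{1-(1-\eta)\rho_j(a)},\qquad
c_{kj}=\sum_a\lambda_k(a)h_j(a)\bigl(1-\rho_j(a)\bigr),
\]
and put $c_*=\min_{j\ne i}c_{ij}$. By H\"older's inequality $\rho_j(a)\le1$, with strict inequality for $a\in\mathcal{A}_{ij}$. Hence
\[
\eta\le h_j(a)\le1\qquad\text{and}\qquad 0\le c_{kj}\le1.
\]

To interpret these quantities, note that one observation under action $a$ multiplies $e^{-sZ_{ij}}$ by a factor with mean $\rho_j(a)$. The weight $h_j(a)=\sum_{m\ge0}\eta(1-\eta)^m\rho_j(a)^m$ is the mean factor still to come before the action is next redrawn. The number $c_{kj}$ will measure the progress made against $H_j$ in a step at which $H_k$ leads.

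\begin{lemma}
\label{lem:constants}
We have $c_*>0$, and $c_{jj}>0$ for every $j\ne i$. Further, $c_*/s\to D_i$ as $s\downarrow0$.
\end{lemma}

\begin{IEEEproof}
Positivity follows from (\ref{eqn:self}). Let $z=\log(q_i^a/q_j^a)$. As $s\downarrow0$, the function $(1-e^{-sz})/s$ increases to $z$. It is bounded below by $1-e^{-z}$, which is integrable under $q_i^a$. By monotone convergence, $(1-\rho_j(a))/s\to D(q_i^a\Vert q_j^a)<\infty$. In particular $h_j(a)\to1$. Thus $c_{ij}/s\to\sum_a\lambda_i(a)D(q_i^a\Vert q_j^a)$, and the minimum of these limits over $j\ne i$ is $D_i$.
\end{IEEEproof}

We shall use Ville's inequality \cite{Ville,HRMS}: if $(W(n))_{n\ge1}$ is a nonnegative supermartingale, then $P(\sup_nW(n)\ge x)\le E[W(1)]/x$ for all $x>0$.

\begin{lemma}
\label{lem:key}
There is a random variable $Y\ge0$, with $E_i[Y]\le e(M-1)/\eta$, such that
\begin{equation}
\label{eqn:key}
\sum_{l=1}^n c_{\theta(l),j}\ \le\ sZ_{ij}(n)+Y\qquad\text{for all } n\ge1 \text{ and all } j\ne i.
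\end{equation}
\end{lemma}

\begin{IEEEproof}
The definition of $h_j$ can be written in either of the forms
\[
(1-\eta)\rho_jh_j=h_j-\eta,\qquad \eta\rho_jh_j=\eta-h_j(1-\rho_j).
\]
Using the sampling rule, then these two identities, and then $h_j\le1$ and $1-c\le e^{-c}$, we get
\begin{align*}
E_i\left[h_j(A_{n+1})\,e^{-s(Z_{ij}(n+1)-Z_{ij}(n))}\,\middle|\,\mathcal{F}_n\right]
&=(1-\eta)\rho_j(A_n)h_j(A_n)+\eta\sum_a\lambda_{\theta(n)}(a)\rho_j(a)h_j(a)\\
&=h_j(A_n)-c_{\theta(n),j}\\
&\le h_j(A_n)\,e^{-c_{\theta(n),j}}.
\end{align*}
Therefore
\[
W_j(n)=h_j(A_n)\exp\Big(\sum_{l=1}^{n-1}c_{\theta(l),j}-sZ_{ij}(n)\Big),\qquad n\ge1,
\]
is a nonnegative supermartingale under $P_i$, and $E_i[W_j(1)]=E_i[h_j(A_1)\rho_j(A_1)]\le1$.

Let $Y\in[0,\infty]$ be the least value for which (\ref{eqn:key}) holds. If $Y>y\ge0$, then $W_j(n)>\eta e^{y-1}$ for some $n$ and some $j\ne i$, because $h_j\ge\eta$ and $c_{\theta(n),j}\le1$. Ville's inequality gives $P_i(Y>y)\le(M-1)e^{1-y}/\eta$. Integrate over $y\ge0$.
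\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:delay}: Achievability}

Let $N_k$ be the number of times $n$, $1\le n<\tau$, at which $\theta(n)=k$. Then $\tau=1+\sum_kN_k$, whether or not $\tau$ is finite. Suppose that $n$ is the $m$th of the times counted by $N_k$. The left side of (\ref{eqn:key}) is then at least $mc_{kj}$.
\begin{itemize}
\item If $k\ne i$, then $Z_{ik}(n)\le0$, because $H_k$ leads. Taking $j=k$ in (\ref{eqn:key}) gives $mc_{kk}\le Y$.
\item If $k=i$, then $Z_{ij}(n)<b$ for some $j\ne i$, because the test has not stopped. Taking this $j$ gives $mc_*\le sb+Y$.
\end{itemize}
Consequently
\begin{equation}
\label{eqn:counts}
N_k\le\frac{Y}{c_{kk}}\quad(k\ne i),\qquad N_i\le\frac{sb+Y}{c_*}.
\end{equation}
Adding these and taking expectations, we obtain
\begin{equation}
\label{eqn:finite}
E_i[\tau]\le\frac{s}{c_*}\log((M-1)L)+1+\frac{e(M-1)}{\eta}\Big(\frac1{c_*}+\sum_{k\ne i}\frac1{c_{kk}}\Big).
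\end{equation}
Only the first term depends on $L$, so $\limsup_{L\to\infty}E_i[\tau]/\log L\le s/c_*$. Let $s\downarrow0$ and apply Lemma~\ref{lem:constants}.
\hfill\IEEEQEDclosed

\subsection{Proof of Proposition \ref{prop:error}}

By (\ref{eqn:finite}), $P_i(\tau<\infty)=1$. The rest is the usual likelihood ratio bound. For $j\ne i$, the event $\{\delta=j\}$ implies $Z_{ji}(\tau)\ge b$. Using (\ref{eqn:change}) with $i$ and $j$ interchanged,
\[
P_i(\delta\ne i)=\sum_{j\ne i}E_j\left[e^{-Z_{ji}(\tau)}1_{\{\delta=j\}}\right]\le(M-1)e^{-b}=\frac1L.
\]
\hfill\IEEEQEDclosed

\section{Proof of the exact limit in Proposition \ref{prop:cost}}
\label{app:exact}

Fix $i$ and $\eta$, and write $O(1)$ for quantities that are bounded uniformly in $L$. Let
\[
u(a)=E_i\Big[\sum_{n=1}^{\tau-1}1_{\{A_n=a\}}\Big],\qquad
v(a,a')=E_i\Big[\sum_{n=1}^{\tau-1}1_{\{A_n=a,\,A_{n+1}=a'\}}\Big].
\]
Condition the $n$th term of $v(a,a')$ on $\mathcal{F}_n$, and replace $\lambda_{\theta(n)}$ by $\lambda_i$. The total error is at most $\sum_{k\ne i}E_i[N_k]$, which is $O(1)$ by (\ref{eqn:counts}) with $s=1/2$. Thus
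\begin{equation}
\label{eqn:pairs}
v(a,a')=u(a)\left[(1-\eta)1_{\{a=a'\}}+\eta\lambda_i(a')\right]+O(1).
\end{equation}
The sum $\sum_av(a,a')$ is the expected number of uses of $a'$ at times $2,\ldots,\tau$, so it differs from $u(a')$ by at most one. Also $\sum_au(a)=E_i[\tau]-1$. Summing (\ref{eqn:pairs}) over $a$ therefore gives
\[
u(a')=(1-\eta)u(a')+\eta\lambda_i(a')E_i[\tau]+O(1),
\]
that is, $u(a')=\lambda_i(a')E_i[\tau]+O(1)$. We substitute this in (\ref{eqn:pairs}) and use $g(a,a)=0$ to find
\[
E_i[C]=E_i[\tau]+\sum_{a,a'}v(a,a')g(a,a')=(1+\eta\bar g_i)E_i[\tau]+O(1).
\]
Divide by $\log L$ and apply (\ref{eqn:delaylimit}).
\hfill\IEEEQEDclosed

\end{document}
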